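# The Critical Window for Approximating the VC Dimension

Claude

*Autonomous unpublished manuscript*

We determine how the complexity of approximating the $q$-ary VC dimension of an $N$-input circuit changes as the approximation factor approaches $q$. For every integer $q\ge2$, the problem is:

- $\Sigma_3^p$-hard for factor $q-N^{-\epsilon}$, for all $\epsilon<1/2$, and
- equivalent under randomized reductions, for factor $q-\lambda/\sqrt N$ with $\lambda\le N^{1/8}$, to $\mathrm{QSAT}_3$ with $\lambda^2/(2q^2(q-1)\ln q)\pm O(\log N)$ universal variables.

Mossel and Umans proved hardness for $\epsilon<1/4$ and prime powers $q$, and placed the problem in AM for $\epsilon\ge1/2$. The critical exponent is therefore $1/2$. Our hardness results rest on two new zero-error dispersers for sets of large VC dimension. The output length of the second is within $O(\log N)$ bits of the limit imposed by the Sauer–Shelah Lemma.

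## 1. INTRODUCTION

A collection of vectors in $[q]^U$ *shatters* a set $F\subseteq U$ if all $q^{|F|}$ patterns occur among its restrictions to $F$. Its $q$-ary VC dimension is the largest size of a shattered set. For $q=2$ this is the parameter of Vapnik and Chervonenkis, which governs the sample complexity of learning. We are concerned with collections presented by a circuit that, given the name of a vector and a coordinate, returns the corresponding entry.

Schaefer [11] proved that computing the VC dimension in this representation is $\Sigma_3^p$-complete. Mossel and Umans [10] discovered a threshold at approximation factor $q$. For circuits with $N$ inputs, they showed that factor $q-N^{-1/2}$ is achievable in AM, while factor $q-N^{-\epsilon}$ is $\Sigma_3^p$-hard if $\epsilon<1/4$ and $q$ is a prime power. For other $q$ they obtained hardness for constant factors below $q$. This left the "critical exponent" between $1/4$ and $1/2$ for prime powers, and between $0$ and $1/2$ otherwise.

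Their exponent $1/4$ comes from codes of length $O(m^2/\gamma^4)$ that encode $m$ bits and are list-decodable from agreement $1/q+\gamma$. The best published replacement we know is the binary code of Guruswami and Rudra [6], of length $O(m^3/\gamma^{3+\eta})$ for any $\eta>0$. Substituting it can raise the exponent to at most $1/3$. Reaching $1/2$ by this route would require efficient list decoding at length about $\mathrm{poly}(m)/\gamma^{2}$, and we know of no such codes.

We close the gap without them, and then describe the transition itself. Put
$$\kappa_q=\frac1{2q^2(q-1)\ln q},$$
so that $\kappa_2=1/(8\ln2)$. For every $q\ge2$ we prove the following.

- Approximation to within $q-N^{-\epsilon}$ is $\Sigma_3^p$-hard under deterministic many-one reductions, for all $0<\epsilon<1/2$. This remains true if $N$ is replaced by the length of the entire circuit description (Theorem 4.1).
- $\mathrm{QSAT}_3$ with $t$ universal variables reduces, using randomness, to approximation to within $q-\lambda/\sqrt N$, where $\kappa_q\lambda^2=t+O(\log N)$ (Theorem 6.2).
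- Conversely, for $\lambda\le N^{1/8}$, approximation to within $q-\lambda/\sqrt N$ reduces, using randomness, to $\mathrm{QSAT}_3$ with at most $\kappa_q\lambda^2$ universal variables (Theorem 6.2).

Together with [10], the first result shows that the problem with factor $q-N^{-\epsilon}$ is $\Sigma_3^p$-complete for $0<\epsilon<1/2$ and AM-complete for $\epsilon\ge1/2$. The other two identify what lies in between, including the leading constant.

We keep the reduction of [10] and replace its dispersers. A list-decodable code is stronger than the reduction needs, because the pattern written on a shattered set may depend on that set. In coding terms, the encoder knows where errors can occur. This is the model of *localized errors* of Bassalygo, Gelfand and Pinsker [3]. Ahlswede, Bassalygo and Pinsker [1, 2] constructed codes of asymptotically optimal rate in that model, for unique decoding from fixed error fractions below $1/2$. From their work we borrow the idea that symbols already read can tell the decoder where to read next. Our regime differs from theirs: the error fraction is polynomially close to $1-1/q$, and we can afford to lose only logarithmically many message bits.

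Section 2 collects definitions and standard estimates. Section 3 constructs explicit dispersers, and Section 4 derives $\Sigma_3^p$-hardness from them. Section 5, the technical core of the paper, gives a randomized construction with nearly exact output length. Section 6 proves the equivalence with $\mathrm{QSAT}_3$.

## 2. PRELIMINARIES

The integer $q\ge2$ is fixed, and implied constants may depend on it. We write $[n]=\{0,\dots,n-1\}$ and identify $[q]$ with $\mathbb Z_q$. The function $\log$ has base 2. The $q$-ary VC dimension of a collection $X$ is denoted $VC_q(X)$.

A circuit $C(i,x)$ with values in $[q]$ presents the collection of vectors $(C(i,x))_{x\in U}$, one for each name $i$. We write $VC_q(C)$ for its dimension and $N$ for the total number of input bits. Clearly $VC_q(C)\le N/\log q$. All circuits produced by our hardness reductions have size polynomial in $N$.

**Definition 2.1** ([10]). The promise problem *$q$-ary VC dimension with gap $g$* has instances $(C,k)$. An instance is positive if $VC_q(C)\ge k$ and negative if $VC_q(C)<k/g$.

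An instance of $\mathrm{QSAT}_3$ is a Boolean circuit $\phi(a,b,c)$. It is *true* if $\exists a\,\forall b\,\exists c\ \phi(a,b,c)$. We write $s$ for its size, counting inputs, and $t=|b|$ for its number of universal variables.

Our randomized reductions are many-one. They always map positive instances to positive instances, and they map negative instances to negative ones with probability at least $2/3$. We let them sample uniformly from $\mathbb Z_M$. Simulating this with coins adds an exponentially small error, for which our estimates leave room.

**Definition 2.2.** For integers $0\le h\le k$, let
$$p(k,h)=\Pr[\mathrm{Bin}(k,1/q)=h],\qquad \beta(k,h)=-\log\Pr[\mathrm{Bin}(k,1/q)\ge h].$$

Note that $\beta(k,h)$ increases with $h$ and is at most $k\log q$. In this notation the $q$-ary Sauer–Shelah Lemma reads as follows.

**Lemma 2.1** ([9]). *If $X\subseteq[q]^k$ and $VC_q(X)<h\le k$, then*
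$$|X|\le\sum_{j<h}\binom kj(q-1)^{k-j}=q^k\bigl(1-2^{-\beta(k,h)}\bigr).$$

**Lemma 2.2.** *Let $k\ge1$, let $k/q\le h\le k$, and put $x=h-k/q$. Both $\beta(k,h)$ and $-\log p(k,h)$ are equal to*
$$\frac{q^2x^2}{2(q-1)k\ln2}+O\!\left(\frac{x^3}{k^2}+\log(k+1)\right).$$

**Proof.** Let $K(\gamma)$ be the relative entropy, in nats, of a coin of bias $1/q+\gamma$ with respect to a coin of bias $1/q$. The standard estimate for binomial coefficients and the Chernoff bound give
$$\frac{e^{-kK(x/k)}}{k+1}\le p(k,h)\le2^{-\beta(k,h)}\le e^{-kK(x/k)}.$$
Taylor expansion gives $K(\gamma)=q^2\gamma^2/(2(q-1))+O(\gamma^3)$. This holds uniformly on $[0,1-1/q]$, since $K$ is bounded there. ∎

We call a random function *pairwise independent* if its values are uniform and any two of them are independent. The following construction is tabulation hashing; see [4].

**Lemma 2.3.** *Let $\Gamma$ be a finite alphabet and $G$ a finite abelian group. Choose $\rho_0$ and $\rho_{i,z}$, for $1\le i\le j$ and $z\in\Gamma$, independently and uniformly from $G$. Then $v\mapsto\rho_0+\sum_i\rho_{i,v_i}$ is a pairwise independent function from $\Gamma^j$ to $G$.*

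**Proof.** The term $\rho_0$ makes each value uniform. If $v_i\ne v'_i$, then $\rho_{i,v_i}$ occurs in the value at $v$ but not in the value at $v'$. ∎

## 3. EXPLICIT VC-DISPERSERS

The following objects were introduced in [10]. We parametrize them by degree instead of seed length.

**Definition 3.1.** A function $f:[q]^n\times[D]\to\{0,1\}^m$ is an *$(h,0)$ VC-disperser of degree $D$* if $f(X\times[D])=\{0,1\}^m$ whenever $VC_q(X)\ge h$. We call $f(u,0),\dots,f(u,D-1)$ the *list* of $u$.

Say that $F\subseteq[n]$ *forces* $b\in\{0,1\}^m$ if there is a pattern in $[q]^F$ all of whose extensions $u\in[q]^n$ have $b$ in their list. If every set of size $h$ forces every $b$, then $f$ is an $(h,0)$ VC-disperser.

Lemma 2.1 limits the output length. For each $b$, the strings whose lists omit $b$ shatter no set of size $h$. So at least a $2^{-\beta(n,h)}$ fraction of all lists contain $b$. Summing over $b$ gives
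$$m\le\beta(n,h)+\log D.\tag{1}$$
By Lemma 2.2, polynomial degree therefore requires $h\ge n/q+\Omega(\sqrt{mn})$ once $m$ exceeds a suitable multiple of $\log n$.

We match this bound explicitly. The only code we need has a *constant* advantage over agreement $1/q$. Its construction is standard (cf. [8]), and we give the details to cover all alphabet sizes.

**Lemma 3.1.** *Let $\delta=1/(2q^2)$ and $L=8/\delta^2$. For every $m\ge1$ there is a code $E:\{0,1\}^m\to[q]^B$, where $B$ is a power of two and $m\le B=O(m)$, with the following property. For any $v\in[q]^B$, at most $L$ messages have encodings with relative agreement at least $1/q+\delta$ with $v$, and they can be listed in time $\mathrm{poly}(m)$.*

**Proof.** We first recall the Johnson bound. Represent symbols by the vertices of a regular simplex centered at the origin, scaled so that words become unit vectors. Relative agreement $1/q+\gamma$ then corresponds to inner product $\gamma q/(q-1)$. Suppose $K$ words have pairwise agreement at most $1/q+\delta^2/16$, and each has agreement at least $1/q+\delta/2$ with a given word. Cauchy–Schwarz, applied to their sum, gives $(K\delta/2)^2\le K+K^2\delta^2/8$. Hence $K\le L$.

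Put $\eta=\delta^2/32$ and $\rho=\delta^2/(8L)\le\eta$. Let $Q$ be the least power of two with $\rho Q\ge2$ and $\lfloor\rho Q\rfloor\log Q\ge m$. Regard a message as a polynomial over $\mathbb F_Q$ of degree less than $\lfloor\rho Q\rfloor$, and evaluate it at all $Q$ points.

Encode each value by an inner $q$-ary code with $Q$ words and pairwise agreement at most $1/q+\eta$. By Hoeffding's inequality, greedy search finds such a code in time $\mathrm{poly}(Q)$, with length a power of two between $\log Q$ and $O(\log Q)$. The concatenated code has length $O(Q\log Q)=O(m)$ and pairwise agreement at most $1/q+\eta+\rho$. The bound $L$ follows.

A codeword with agreement at least $1/q+\delta$ with $v$ has agreement at least $1/q+\delta/2$ on at least $\delta Q/2$ inner blocks. Decoding every block at this agreement by exhaustive search yields at most $LQ$ points of $\mathbb F_Q^2$. Given $P$ distinct points, the Guruswami–Sudan algorithm [7] finds, in time $\mathrm{poly}(P,Q)$, all polynomials of degree at most $d$ passing through more than $\sqrt{dP}$ of them. Since $\sqrt{\rho Q\cdot LQ}<\delta Q/2$, it finds all the required messages. We discard any others. ∎

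**Theorem 3.1.** *Let $m\ge1$, let $B=\Theta(m)$ be as in Lemma 3.1, and let $n=B^r$ for an integer $r\ge2$. There is an $(h,0)$ VC-disperser $f:[q]^n\times[D]\to\{0,1\}^m$ with*
$$h=\bigl\lceil n/q+\sqrt{qBn}\,\bigr\rceil,\qquad D=O(n/m).$$
*The whole list is computed by a circuit of size $n(m\log n)^{O(1)}$, constructible in time $\mathrm{poly}(n)$. The implied constants do not depend on $r$.*

**Proof.** Index the coordinates of $u$ by $\mathbb F_B^r$ and those of $E$ by $\mathbb F_B$. Let $\Theta$ contain one nonzero vector from each one-dimensional subspace, so that $n/B\le|\Theta|\le2n/B$. Each $\theta\in\Theta$ partitions the coordinates into the $B$ hyperplanes $H_{\theta,y}=\{x:\theta\cdot x=y\}$.

Call a symbol *heavy* on a hyperplane if $u$ takes that value on more than a $1/q$ fraction of it. A hyperplane has at most $q-1$ heavy symbols. For $\theta\in\Theta$ and $1\le i\le q-1$, define $v^{\theta,i}\in[q]^B$ by letting its $y$-th entry be the $i$-th smallest heavy symbol on $H_{\theta,y}$, or $0$ if there are fewer than $i$. The list of $u$ is obtained by applying the decoder of Lemma 3.1 to every $v^{\theta,i}$, padding each result to length $L$. Thus $D=(q-1)L|\Theta|$.

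Fix a set $F$ of size $h$ and a message $b$.

*Claim 1. For some $\theta\in\Theta$, the set $F$ has density greater than $1/q$ in all but a $1/(4q)$ fraction of the hyperplanes $H_{\theta,y}$.*

Let $\alpha=h/n$, and let $\alpha_{\theta,y}$ be the density of $F$ in $H_{\theta,y}$. For uniform $x$, the variables $\theta\cdot x$ are pairwise independent. So the spaces of mean-zero real functions of $\theta\cdot x$, for $\theta\in\Theta$, are mutually orthogonal. The projection of $1_F-\alpha$ onto the space belonging to $\theta$ is $x\mapsto\alpha_{\theta,\theta\cdot x}-\alpha$. By Bessel's inequality,
$$\sum_{\theta\in\Theta}\mathbb E_y(\alpha_{\theta,y}-\alpha)^2\le\alpha(1-\alpha)\le\frac14 .$$
Some term is at most $B/(4n)$. Since $\alpha-1/q\ge\sqrt{qB/n}$, Chebyshev's inequality proves the claim.

*Claim 2. The set $F$ forces $b$.*

Take $\theta$ from Claim 1, and prescribe $u_x=E(b)_{\theta\cdot x}$ for $x\in F$. However $u$ is completed, $E(b)_y$ is heavy on $H_{\theta,y}$ for at least a $1-1/(4q)$ fraction of the $y$. So one of the words $v^{\theta,i}$ has agreement with $E(b)$ at least
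$$\frac{1-1/(4q)}{q-1}=\frac1q+\frac3{4q(q-1)}\ge\frac1q+\delta .$$
Hence $b$ is in the list, which proves the claim.

It remains to bound the circuit size. We count symbols on all hyperplanes at once, one variable at a time, as in the fast Fourier transform. For $0\le j\le r$, let
$$T_j(\theta_1,\dots,\theta_j,x_{j+1},\dots,x_r;y,z)$$
be the number of tuples $(x_1,\dots,x_j)$ with $\sum_{i\le j}\theta_ix_i=y$ and $u_x=z$. Each table has $qnB$ entries, and each entry of $T_j$ is a sum of $B$ entries of $T_{j-1}$. So $T_r$, which contains all the counts, costs $O(rnB^2)$ additions of $O(\log n)$-bit numbers. It is followed by $O(n/B)$ decoders of size $\mathrm{poly}(m)$. ∎

## 4. $\Sigma_3^p$-HARDNESS

We recall the reduction of Mossel and Umans [10], which extends that of Schaefer [11]. Let $\phi$ have $t$ universal variables, and let $f:[q]^n\times[D]\to\{0,1\}^t$ be any function. Vectors are named by tuples $(a,u,c_0,\dots,c_{D-1})$ with $u\in[q]^n$. Coordinates are pairs $(a',x)$ with $x\in[n]$. Define
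$$C_{\phi,f}\bigl((a,u,c_0,\dots,c_{D-1}),(a',x)\bigr)=\begin{cases}u_x&\text{if }a'=a\text{ and }\bigwedge_{j\in[D]}\phi(a,f(u,j),c_j),\\0&\text{otherwise.}\end{cases}$$
On bit strings that do not encode valid arguments, the output is $0$.

**Lemma 4.1** ([10]). *If $\phi$ is true, then $VC_q(C_{\phi,f})\ge n$. If $\phi$ is false and $f$ is an $(h,0)$ VC-disperser, then $VC_q(C_{\phi,f})\le h$.*

**Proof.** If $a$ satisfies $\forall b\,\exists c\ \phi(a,b,c)$, then suitable $c_j$ exist for every $u$. So $\{a\}\times[n]$ is shattered.

Now suppose a set of size $h+1$ is shattered. The all-ones pattern occurs on it, so it has the form $\{a\}\times T$. Fix $x_0\in T$. Let $X$ be the set of $u$ for which $\exists c\ \phi(a,f(u,j),c)$ holds for all $j$. Every vector with entry $1$ at $(a,x_0)$ arises from some $u\in X$, so $X$ shatters $T\setminus\{x_0\}$. By the disperser property, every $b$ is in the list of some $u\in X$. Hence $\phi$ is true. ∎

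**Theorem 4.1.** *For every integer $q\ge2$ and every $0<\epsilon<1/2$, $q$-ary VC dimension with gap $q-N^{-\epsilon}$ is $\Sigma_3^p$-hard. The same holds for gap $q-S^{-\epsilon}$, where $S\ge N$ is the description length of the circuit.*

**Proof.** The second statement implies the first. Let $\phi$ have size $s$, which we may assume is large. Add dummy variables so that exactly $s$ variables are universal. Take $f$ from Theorem 3.1, with $m=s$ and a constant $r$ chosen below, and output $(C_{\phi,f},n)$. Since $n=\Theta(s)^r$, this takes polynomial time.

By Lemma 4.1, the reduction is valid for every gap smaller than
$$\frac nh\ge q-O\bigl(\sqrt{B/n}\bigr)=q-O\bigl(n^{-1/2+1/(2r)}\bigr).$$
The circuit consists of the circuit for $f$, $D$ copies of $\phi$, and the gates that compare $a$ with $a'$ and select $u_x$. Thus $S\le n(s\log n)^{O(1)}\le n^{1+e/r}$ for large $s$, where $e$ is a constant independent of $r$. Choose $r$ so that
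$$\epsilon\left(1+\frac er\right)<\frac12-\frac1{2r}.$$
Then $q-S^{-\epsilon}<n/h$ for all large $s$. ∎

## 5. VC-DISPERSERS AT THE SAUER–SHELAH BOUND

Theorem 3.1 is too coarse for the finer results in two respects. It loses a constant factor against (1). Also, its degree is nearly $n$ when $m$ is small, so the $D$ witnesses $c_j$ may dominate the input length of $C_{\phi,f}$. A randomized construction removes both defects.

**Theorem 5.1.** *There is an integer $A=A(q)$ with the following property. Let $n\ge2$, $h\le3n/4$ and*
$$1\le m\le\beta(n,h)-A\log n.$$
*In randomized time $\mathrm{poly}(n)$ one can construct a circuit for a function $f:[q]^n\times[D]\to\{0,1\}^m$, with $D=\lfloor\sqrt n\rfloor$, that is an $(h,0)$ VC-disperser with probability at least $1-2^{-n}$.*

By (1), the output length is optimal up to an additive $O(\log n)$.

The idea is to read $u$ with a random decision tree whose leaves are labeled by messages. As long as the queries fall in $F$, the pattern on $F$ steers the computation. Each query offers $q$ continuations, and each continuation stays in $F$ with probability above $1/q$. At the right depth, the expected number of paths that stay in $F$ is about $2^{\beta(n,h)}$. Polynomially many trees are needed to serve every $F$. We then use the unqueried part of $F$ to single out a short list of trees that contains the intended one.

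**Proof.** Since $\beta(n,h)\le n\log q$, choosing $A$ large lets us assume that $n$ is large. Put
$$\tau=\bigl\lceil3\sqrt{n\ln n}\,\bigr\rceil,\qquad\Delta=(q+1)\tau,\qquad M=2n^4 .$$
We may also assume $h\ge n/q+\Delta+1$, since otherwise Lemma 2.2 gives $\beta(n,h)=O(\log n)$. Let $\ell$ be the largest integer with
$$h-\ell(1-1/q)\ge n/q+\Delta.\tag{2}$$
Then $1\le\ell\le h$. For $0\le j\le\ell$, define
$$\pi_j=\prod_{i=0}^{j-1}\frac{h-i}{n-i}.$$

*Claim 1. We have $\pi_j\ge q^{-j}$ for all $j\le\ell$, and $q^\ell\pi_\ell\ge2^m$.*

For $i\le\ell$, inequality (2) gives $h-i\ge(n-i)/q$. This proves the first assertion. For the second, the identity $\binom nh\pi_\ell=\binom{n-\ell}{h-\ell}$ yields
$$q^\ell\pi_\ell=\frac{p(n-\ell,h-\ell)}{p(n,h)}.$$
The denominator is at most $2^{-\beta(n,h)}$. By the choice of $\ell$, the quantity $(h-\ell)-(n-\ell)/q$ lies in $[\Delta,\Delta+1)$. Moreover $n-\ell\ge n/4$. So the numerator is at least $n^{-O(1)}$ by Lemma 2.2, with a constant independent of $A$. The claim follows for large $A$.

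**The trees.** The nodes of a tree are the strings in $[q]^j$ for $0\le j\le\ell$. Using Lemma 2.3, choose pairwise independent functions
$$R_j:[q]^j\to\mathbb Z_{n-j}\quad(0\le j<\ell),\qquad R_\ell:[q]^\ell\to\mathbb Z_2^m,$$
independently of one another.

At a node $v$ of depth $j<\ell$, there are $n-j$ coordinates not yet queried. The tree queries the one of rank $R_j(v)$ among them, and on answer $z$ it moves to $vz$. At a leaf $v$ it outputs the label $R_\ell(v)$. Such a tree has a description of polynomial length and can be evaluated in polynomial time.

Fix a set $F$ of size $h$ and a message $b$. Call a leaf *alive* if all $\ell$ queries on its path lie in $F$. Let $V\subseteq[q]^\ell$ be the set of strings with at least $\ell/q$ zeros. Every string can be moved into $V$ by adding a constant to all its entries, so $|V|\ge q^{\ell-1}$. Call a leaf *useful* if it lies in $V$, is alive, and has label $b$.

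*Claim 2. A random tree has a useful leaf with probability at least $1/(2q^2n)$.*

Let $Z$ be the number of useful leaves. Each leaf is alive with probability $\pi_\ell$, so by Claim 1,
$$\mathbb EZ=|V|\pi_\ell2^{-m}\ge1/q .$$
Consider two leaves whose longest common prefix has length $j<\ell$. Their paths share their first $j+1$ queries. At each later depth they pass through distinct nodes, whose ranks are independent of each other and of all earlier depths. So both leaves are alive with probability
$$\pi_{j+1}\left(\frac{\pi_\ell}{\pi_{j+1}}\right)^2\le q^{j+1}\pi_\ell^2 .$$
Their labels are independent of each other and of the queries. Given one leaf and $j$, there are at most $q^{\ell-j}$ choices for the other leaf. Hence
$$\mathbb EZ^2\le\mathbb EZ+|V|\,\ell\,q^{\ell+1}\pi_\ell^2\,2^{-2m}\le\mathbb EZ+q^2\ell\,(\mathbb EZ)^2 .$$
It follows that $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/(q+q^2\ell)$, which proves the claim.

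**The function $f$.** Choose trees $T_i$ as above and uniform *masks* $w^i\in[q]^n$, for $i\in[M]$, all independently. On input $u$, begin with $I=[M]$, and repeat the following steps while $|I|>D$.

1. For each coordinate $x$, compute $d(x)=|\{i\in I:w^i_x=u_x\}|$.
2. Give each $i\in I$ the *credit* $\sum_{x:\,w^i_x=u_x}1/d(x)$.
3. Delete from $I$ an index of least credit, breaking ties by the smallest index.

The list of $u$ consists of the outputs $T_i(u-w^i)$ for the $D$ remaining indices $i$. The whole computation takes polynomial time in exact rational arithmetic.

Keep $F$ and $b$ fixed. Call $i$ *successful* if $T_i$ has a useful leaf. In that case take its lexicographically first useful leaf. Let $G_i$ be obtained from $F$ by removing the coordinates at which the path to this leaf receives a nonzero answer. The leaf lies in $V$, so (2) gives
$$|G_i|\ge n/q+\Delta.\tag{3}$$
Call a successful index $i$ *isolated* if
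$$\bigl|\{x\in G_i:w^i_x=w^j_x\}\bigr|\le|G_i|/q+\tau\qquad\text{for all }j\ne i.\tag{4}$$

*Claim 3. The probability that no index is isolated is at most $2ne^{-n^2/(2q^2)}+(4n^{-10})^n$.*

Split the trees into $2n$ groups of size $n^3$. By Claim 2, every group contains a successful index, except with probability at most $2ne^{-n^2/(2q^2)}$. Condition on trees for which this happens. The sets $G_i$ are now fixed, and the masks are still independent and uniform.

Suppose no index is isolated. There are at least $2n$ successful indices. So we can greedily choose pairs $(i_1,j_1),\dots,(i_n,j_n)$ such that:

- each $i_r$ is successful and differs from $j_r$,
- $i_r$ occurs in no earlier pair, and
- each pair violates the inequality in (4).

Fix any sequence with the first two properties, and condition on all masks other than $w^{i_r}$. This determines whether the earlier pairs are violations. The count in (4) for the $r$-th pair is still distributed as $\mathrm{Bin}(|G_{i_r}|,1/q)$. By Hoeffding's inequality, that pair is a violation with conditional probability at most $e^{-2\tau^2/n}\le n^{-18}$.

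Thus all $n$ pairs are violations with probability at most $n^{-18n}$. A union bound over at most $M^{2n}=(4n^8)^n$ sequences proves the claim.

*Claim 4. If some index is isolated, then $F$ forces $b$.*

Let $i$ be isolated, and consider the path to its chosen leaf. If the path queries $x$ and receives the answer $z$, prescribe $u_x=w^i_x+z$. At the other coordinates of $F$, prescribe $u_x=w^i_x$. The leaf is alive and no coordinate is queried twice, so this is a well-defined pattern on $F$. Every extension $u$ satisfies $T_i(u-w^i)=b$ and agrees with $w^i$ on $G_i$. It remains to show that $i$ is never deleted.

Consider a round with $i\in I$ and $K=|I|>D$, so that $K>\sqrt n$. Each coordinate distributes total credit at most $1$. Therefore some index has credit at most $n/K$.

Write $\nu=|G_i|$. By (4),
$$\sum_{x\in G_i}d(x)\le\nu+K(\nu/q+\tau).$$
By Cauchy–Schwarz, the credit of $i$ is at least
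$$\sum_{x\in G_i}\frac1{d(x)}\ge\frac{\nu^2}{\nu+K(\nu/q+\tau)}.$$
The right side exceeds $n/K$ exactly when
$$\nu>\frac nq+\frac nK+\frac{n\tau}\nu .$$
We have $n/K<\sqrt n\le\tau$ and $n\tau/\nu\le q\tau$. So this inequality follows from (3) and the definition $\Delta=(q+1)\tau$. Thus $i$ survives the round, and the claim is proved.

Finally, there are at most $2^n2^m\le(2q)^n$ pairs $(F,b)$. By Claims 3 and 4, for large $n$, every $F$ forces every $b$ with probability at least $1-2^{-n}$. ∎

## 6. THE CRITICAL WINDOW

We now show that distinguishing dimension $k$ from dimension $h$ is worth $\beta(k,h)$ universal variables, up to an additive logarithm. Part (a) of the next theorem combines the protocol of [10] with pairwise independent sampling [5]. Part (b) shows that this use of the Sauer–Shelah Lemma loses essentially nothing.

**Theorem 6.1.**

(a) *Given $C$ and integers $1\le h\le k\le N$, one can construct in randomized polynomial time an instance of $\mathrm{QSAT}_3$ with $\lceil\beta(k,h)\rceil+1$ universal variables. It is always true if $VC_q(C)\ge k$, and it is false with probability at least $3/4$ if $VC_q(C)<h$.*

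(b) *Let $\phi$ have size $s\ge2$ and $t\ge1$ universal variables. Let $k\ge s^4$ and $h\le3k/4$ satisfy $\beta(k,h)\ge t+A\log k$. One can construct in randomized time $\mathrm{poly}(k)$ a circuit $C$ with*
$$N=\lceil k\log q\rceil+\lceil4k^{3/4}\rceil$$
*inputs. If $\phi$ is true, then always $VC_q(C)\ge k$. If $\phi$ is false, then $VC_q(C)\le h$ with probability at least $3/4$.*

**Proof.** (a) Put $d=\lceil\beta(k,h)\rceil+1$ and $J=kN+2$. Using Lemma 2.3, choose pairwise independent functions $H_1,\dots,H_J:\{0,1\}^d\to\mathbb Z_q^k$, independently of one another. Output the sentence
$$\exists x_1,\dots,x_k\ \ \forall y\in\{0,1\}^d\ \ \exists i_1,\dots,i_J\quad\bigwedge_{j=1}^J\Bigl[\bigl(C(i_j,x_1),\dots,C(i_j,x_k)\bigr)=H_j(y)\Bigr].$$
A shattered set of size $k$ makes it true.

Suppose $VC_q(C)<h$, and fix $x_1,\dots,x_k$. The set of patterns realized on this tuple has dimension less than $h$, since shattered positions must carry distinct points. By Lemma 2.1, at least a $2^{-\beta(k,h)}$ fraction of all patterns are unrealized.

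For each $j$, the number of $y$ with $H_j(y)$ unrealized has mean at least $2$ and variance at most its mean. It is therefore zero with probability at most $1/2$. So the fixed tuple satisfies the sentence with probability at most $2^{-J}$. There are at most $2^{kN}$ tuples, and a union bound completes the proof.

(b) Take $f$ from Theorem 5.1 with $n=k$ and $m=t$, and apply Lemma 4.1. As in that theorem, we may assume $k$ is large. Represent $u\in[q]^k$ as a single integer of $\lceil k\log q\rceil$ bits, which the circuit converts to base $q$. The remaining inputs number at most
$$Ds+2s+\lceil\log k\rceil\le4k^{3/4}.$$
Add dummy inputs to reach the stated value of $N$. ∎

We now translate this into a statement about approximation factors. The parameter $\lambda$ may be a rational number supplied with the instance or an efficiently approximable function of $N$.

**Theorem 6.2.** *Let $\kappa_q=1/(2q^2(q-1)\ln q)$.*

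(a) *For $0\le\lambda\le N^{1/8}$, $q$-ary VC dimension with gap $q-\lambda/\sqrt N$ reduces in randomized polynomial time to $\mathrm{QSAT}_3$ with at most $\kappa_q\lambda^2$ universal variables.*

(b) *There is a constant $A'=A'(q)$ such that the following holds for every sufficiently large $k\ge s^5$. An instance of $\mathrm{QSAT}_3$ of size $s$ with $t\ge1$ universal variables reduces, in randomized time $\mathrm{poly}(k)$, to an instance $(C,k)$ of $q$-ary VC dimension with gap $q-\lambda/\sqrt N$, where*
$$N=\Theta(k),\qquad\kappa_q\lambda^2=t+A'\log N .$$

**Proof.** Write $g=q-\lambda/\sqrt N$, with $0\le\lambda\le N^{1/8}$. Let $1\le k\le N/\log q$, and let $h\in[k/q,k]$ be an integer with $|h-k/g|\le2$. Then
$$x=h-\frac kq=\frac{k\lambda}{q^2\sqrt N}\Bigl(1+O\bigl(\lambda/\sqrt N\bigr)\Bigr)+O(1).$$
Since $k\le N$ and $\lambda^3\le\sqrt N$, we get $x^2/k=k\lambda^2/(q^4N)+O(1)$ and $x^3/k^2=O(1)$. Lemma 2.2 now gives
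$$\beta(k,h)=\kappa_q\lambda^2\,\frac{k\log q}N+O(\log N).\tag{5}$$

(a) An instance with $k>N/\log q$ cannot be positive, and we map it to a false sentence. Otherwise choose an integer $h$ with $k/g\le h\le\min(k,k/g+2)$, and apply Theorem 6.1(a). By (5), the resulting sentence has at most $\kappa_q\lambda^2+O(\log N)$ universal variables.

Any $O(\log N)$ universal variables can be eliminated at polynomial cost. To do so, take the conjunction over all their assignments, with a fresh copy of the inner existential variables for each assignment.

(b) Let $N$ be as in Theorem 6.1(b), so that $(k\log q)/N=1-O(N^{-1/4})$. Define $\lambda$ by $\kappa_q\lambda^2=t+A'\log N$, and put $h'=\lceil k/g\rceil-1$. Since $t\le k^{1/5}$, for large $k$ we have $\lambda\le N^{1/8}$ and $k/q\le h'\le3k/4$. By (5),
$$\beta(k,h')\ge t+A'\log N-O(\log N)\ge t+A\log k,$$
provided that $A'$ is large enough.

Compute the least $h$ with $\beta(k,h)\ge t+A\log k$, and apply Theorem 6.1(b). Since $h\le h'<k/g$, this is the required reduction. ∎

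In particular, each power of $\log N$ in the window corresponds to a specific fragment of $\Sigma_3^p$.

**Corollary 6.1.** *For every rational $\alpha>1/2$, the following problems are equivalent under randomized polynomial-time reductions:*

- *$q$-ary VC dimension with gap $q-(\log N)^\alpha/\sqrt N$;*
- *$\mathrm{QSAT}_3$ restricted to instances with $t\le(\log s)^{2\alpha}$.*

**Proof.** Instances with bounded $N$ or bounded $s$ can be solved directly. For one direction apply Theorem 6.2(a), noting that $\kappa_q<1$ and that the output can be padded to size at least $N$.

For the other, apply Theorem 6.2(b) with $k=s^e$, where the integer $e\ge5$ satisfies $\kappa_qe^{2\alpha}\ge2$. For large $s$ we have $t+A'\log N\le\kappa_q(\log N)^{2\alpha}$. So the gap obtained is at least the one required. ∎

We close with two remarks.

First, Theorem 6.2(a) places the problem in AM when $\lambda=O(\sqrt{\log N})$. This is also the range in which the binomial estimate in the proof of [10, Theorem 5.1] is valid, although that theorem is stated with $\lambda=O(\log N)$. The distinction matters. Taking $k=s^52^{O(\sqrt t)}$ in Theorem 6.2(b) shows that membership in AM for $\lambda=\log N$ would give Arthur–Merlin protocols of running time $2^{O(\sqrt t)}\mathrm{poly}(s)$ for the unsatisfiability of size-$s$ circuits with $t$ inputs.

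Second, the reduction in Theorem 6.2(a) cannot be made deterministic without proving $\mathrm{AM}=\mathrm{NP}$, because the case $\lambda=0$ is AM-hard [10]. We see no such obstacle for Theorem 6.2(b). An explicit construction with the parameters of Theorem 5.1 would derandomize it, and we leave this open.
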